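# Sharp Worst-Case Error of Sketched Tucker Approximation with Subspace Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared error of the sequentially truncated higher-order SVD (STHOSVD) of an $N$th-order tensor can be $N$ times the optimum. The sub-Sketch-STHOSVD algorithm replaces each SVD by a Gaussian sketch with exactly $r$ columns and $q\ge1$ power iterations. We prove that its worst-case ratio of expected to optimal squared error is $N(r/N)^{1/(2q+1)}$, up to absolute constants, when $N\ge3$, $r\ge4$ and the second sketch has at least $3r+1$ rows. With exact core updates we also find the leading constant as $N\to\infty$. Thus, at high order, sketching has a better worst case than the exact SVD, and further power iterations make it worse. The same law holds for tensor trains with exact core updates.

## 1 Introduction

The Tucker format compresses a multiway array into a small core and one factor matrix per mode. For $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ and target rank $(r,\dots,r)$, let $\hat{\mathcal X}_{\rm opt}$ solve
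$$\min_{\mathcal Y}\|\mathcal X-\mathcal Y\|_F^2\quad\text{s.t.}\quad \operatorname{rank}(Y_{(n)})\le r,\quad n=1,\dots,N .$$
The truncated higher-order SVD [2] and STHOSVD [3] come within a factor $N$ of this minimum. Fahrbach and Ghadiri [4] showed that this factor is tight for both.

Randomized algorithms avoid the large SVDs. They build on the range finder of Halko et al. [5] and the two-sided sketch of Tropp et al. [6], for which Epperly and Webber [7] recently obtained sharp matrix bounds. Gu [8] and Musco and Musco [9] analysed power iteration for matrices. Minster et al. [10] proposed a randomized STHOSVD, and Sun et al. [11] and Bucci and Hashemi [12] gave one-pass methods. Dong et al. [1] combined two-sided sketching with power iteration in sub-Sketch-STHOSVD, and Yu et al. [13] carried this method to tensor trains. The tensor bounds in these works add one term per step, so they grow at least linearly in $N$.

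The closest result with a smaller dependence on $N$ is due to Cedillo Vayson de Pradenne and Cotler [14]. They modify the retained singular values in an exact SVD sweep of a matrix product state. At bond dimension $O(D/\alpha)$, their squared error is within $1+\alpha$ of the best at bond dimension $D$, for every chain length. That result concerns a different algorithm and does not cover power iteration.

The algorithm of [1] uses no oversampling and no final truncation. It is therefore a random rule for making exactly the choices that STHOSVD makes greedily, and $q$ controls how greedy it is. In any single step it loses at least as much as the SVD. *Is it also worse over the whole sweep, and does its worst case improve with $q$?*

We give three results. First, for second sketch size $l\ge3r+1$, $r\ge4$ and $N\ge3$, the worst-case ratio $\rho$ satisfies
$$\tfrac1{12}\,N\,(r/N)^{1/(2q+1)}\le\rho\le12\,N\,(r/N)^{1/(2q+1)} .$$
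No singular value gap or mode size enters. Both questions therefore have a negative answer when $N\gg r$. Second, with exact core updates,
$$\rho\sim\Big(\frac{r-3}{2q+1}\Big)^{1/(2q+1)}N^{2q/(2q+1)}\qquad(N\to\infty).$$
The choice $q=1$ made in [1] gives the slowest growth, $N^{2/3}$. Third, we transfer these results to tensor trains, where high orders are common.

The upper bounds charge the loss in each step to the decrease of the optimal residual. This kind of accounting is familiar from Frequent Directions [15] and randomized paging [16], and a related telescoping argument appears in [14]. The new ingredient is an interpolation inequality for the power range finder. The lower bounds develop the idea in [4] of a single entry that misleads the algorithm in every mode.

Section 2 fixes notation and recalls the algorithm. Section 3 proves the matrix inequality, and Section 4 the tensor bounds. Section 5 treats tensor trains, and Section 6 concludes. One proof is placed in the Appendix.

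## 2 Preliminary

### 2.1 Notations

All arrays are real. We write $X_{(n)}$ for the mode-$n$ unfolding, $\times_n$ for the mode-$n$ product, $\circ$ for the outer product and $e_i$ for the standard basis vectors. The tail energy is $\tau_{r+1}^2(A)=\sum_{i>r}\sigma_i^2(A)$. Throughout,
$$s=2q+1,\qquad f=\frac{r}{l-r-1},\qquad \kappa=\mathbb E\,(\chi_r^2/\chi_1^2)^{1/s}.$$
Here $l\ge r+2$, we set $f=0$ for $l=\infty$, and chi-squared variables in a quotient are independent.

A standard normal variable $t$ has $\mathbb E|t|^{-2/3}=2^{-1/3}\Gamma(1/6)/\sqrt\pi<2.5$. For $q\ge1$, Jensen's inequality gives
$$\kappa\le r^{1/s}\,2.5^{3/s}\le(16r)^{1/s}. \tag{1}$$

### 2.2 The sub-Sketch-STHOSVD algorithm

We restate Algorithms 7 and 8 of [1] in exact arithmetic.

> **Algorithm 1** (sub-Sketch-STHOSVD)
>
> **Require:** $\mathcal X$ with all $I_n>r$, and parameters $r,l,q$.
>
> Set $\mathcal G\gets\mathcal X$. For $n=1,\dots,N$:
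> 1. Let $A=G_{(n)}$, and draw a standard normal $\Omega_n$ with $r$ columns.
> 2. Let $Q_n$ have $r$ orthonormal columns whose span contains the range of $(AA^\top)^qA\Omega_n$.
> 3. Draw a uniformly random $\Psi_n\in\mathbb R^{\min(l,I_n)\times I_n}$ with orthonormal rows.
> 4. Set $G_{(n)}\gets(\Psi_nQ_n)^\dagger\Psi_nA$.
>
> **Ensure:** $\hat{\mathcal X}=\mathcal G\times_1Q_1\cdots\times_NQ_N$.

All draws are independent. If $l\ge I_n$, Step 4 is the *exact update* $Q_n^\top A$. If $\operatorname{rank}A\le r$, the step almost surely loses nothing.

**Definition 1.** The worst-case ratio is
$$\rho=\rho(N,r,q,l)=\sup_{\mathcal X}\frac{\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2}{\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2},$$
where the supremum is over all sizes $I_n>r$ and all tensors with a nonzero denominator.

**Lemma 1** ([7], Theorem 2.1). *Fix $Q\in\mathbb R^{d\times r}$ with orthonormal columns. Let $\Psi\in\mathbb R^{l\times d}$ be uniformly random with orthonormal rows, where $r+2\le l\le d$. Put $R=I-QQ^\top$, $O=Q(\Psi Q)^\dagger\Psi$ and $K=O-QQ^\top$. For every fixed $B$,*
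$$\mathbb E\,KB=0,\qquad \mathbb E\|KB\|_F^2=\frac{d-l}{d-r}\,f\,\|RB\|_F^2 .$$

For an exact update, $K=0$. In both cases,
$$\mathbb E_\Psi\|OB\|_F^2\le\|B\|_F^2-(1-f)\|RB\|_F^2. \tag{2}$$

### 2.3 The residual projector

Suppose $A$ has rank $m>r$. Put $\lambda_i=\sigma_i^2(A)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Let $Q$ come from Step 2, and let $R=I-QQ^\top$. The law of $R$ depends only on $AA^\top$, and $R$ is the identity on $\operatorname{range}(A)^\perp$.

On $\operatorname{range}(A)$ we use the left singular vectors as a basis. There $Q$ spans the range of $\Lambda^{s/2}\Omega$, where $\Omega\in\mathbb R^{m\times r}$ is standard normal with rows $g_i^\top$. The Sherman–Morrison formula gives
$$R_{jj}=\frac1{1+\lambda_j^s\,g_j^\top\Sigma_j^{-1}g_j},\qquad \Sigma_j=\sum_{i\ne j}\lambda_i^sg_ig_i^\top. \tag{3}$$
Changing the signs of rows of $\Omega$ shows that $M=\mathbb ER$ is diagonal. Its diagonal entries $M_i$ are positive, and $\sum_i(1-M_i)=r$.

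The range of $R$ is $\Lambda^{-s/2}\ker\Omega^\top$, and $\ker\Omega^\top$ is uniformly distributed. Hence
$$R\ \overset{d}{=}\ \text{the orthogonal projector onto }\operatorname{range}(\Lambda^{-s/2}Z), \tag{4}$$
where $Z\in\mathbb R^{m\times(m-r)}$ is standard normal.

## 3 An interpolation inequality for subspace power iteration

The following theorem says that the range finder cannot lose much of $A$ without also removing part of every rank-$r$ residual of $A$.

**Theorem 1.** *Let $q\ge1$ and $\operatorname{rank}(A-E)\le r$. Put $c=\mathbb E\|RA\|_F^2$, $\delta=\mathbb E\|RE\|_F^2$ and $\Phi=\|E\|_F^2$. Then*
$$c\le\delta+\kappa\,\delta^{1/s}\Phi^{1-1/s}.$$

If $\operatorname{rank}A\le r$, then $c=0$. Otherwise, projecting $E$ onto $\operatorname{range}(A)$ preserves the rank condition and increases neither $\delta$ nor $\Phi$. We may therefore assume $AA^\top=\Lambda$, so that $c=\sum_iM_i\lambda_i$. We first treat residuals consisting of rows of $A$.

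**Lemma 2.** *Let $q\ge1$, and let $S\subset\{1,\dots,m\}$ have $r$ elements and complement $J$. Let $\Omega_S$ consist of the rows of $\Omega$ in $S$. For $j\in J$, the variable $F_j=g_j^\top(\Omega_S^\top\Omega_S)^{-1}g_j$ has the law of $\chi_r^2/\chi_1^2$, and*
$$\sum_{i\in S}R_{ii}\lambda_i\le\sum_{j\in J}\lambda_j(R_{jj}F_j)^{1/s}\quad\text{almost surely}, \tag{5}$$
$$\sum_{i\in S}M_i\lambda_i\le\kappa\sum_{j\in J}M_j^{1/s}\lambda_j. \tag{6}$$

*Proof.* Let $B$ have columns $\lambda_i^{s/2}Re_i$ for $i\in S$. Since $R\Lambda^{s/2}\Omega=0$,
$$B=-\sum_{j\in J}\lambda_j^{s/2}(Re_j)(g_j^\top\Omega_S^{-1}).$$
Every unit vector $v$ satisfies $\sum_{i\in S}(v^\top Re_i)^2\le1$. By Hölder's inequality,
$$\sum_{i\in S}(v^\top Re_i)^2\lambda_i\le(v^\top BB^\top v)^{1/s}.$$
Summing over an orthonormal eigenbasis of $BB^\top$ gives $\sum_{i\in S}R_{ii}\lambda_i\le\sum_k\sigma_k(B)^{2/s}$.

For $0<p\le1$, the function $B\mapsto\sum_k\sigma_k(B)^p$ is subadditive [17]. Apply this with $p=2/s$. The $j$th summand of $B$ has rank one and squared norm $\lambda_j^sR_{jj}F_j$, which proves (5).

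For (6), we show that $R_{jj}^{1/s}$ and $F_j^{1/s}$ are negatively correlated. Neither changes when $\Omega$ is multiplied on the right by an orthogonal matrix. We may thus take $g_j=\gamma e_1$, where $\gamma\ge0$ and $\gamma^2\sim\chi_r^2$ is independent of the other rows.

Write the other rows as $[\omega,\Omega']$, with first column $\omega$. Let $u$ be a unit vector, determined by $\Omega'$, that is supported on $S$ and orthogonal to the columns of $\Omega'$. Decompose $\omega=tu+\omega^\perp$ with $\omega^\perp\perp u$. Then $t$ is standard normal and independent of $(\Omega',\omega^\perp,\gamma)$. The Schur complement formula and (3) give
$$F_j=\frac{\gamma^2}{t^2},\qquad R_{jj}=\frac{\xi}{\xi+\lambda_j^s\gamma^2},\qquad \xi=\operatorname{dist}^2\!\big(\Lambda_{-j}^{s/2}\omega,\ \operatorname{range}(\Lambda_{-j}^{s/2}\Omega')\big),$$
where $\Lambda_{-j}$ omits index $j$.

Given $\Omega'$, each set $\{\omega:\xi\le x\}$ is convex and symmetric. Marginals of log-concave functions are log-concave [18]. Hence $t\mapsto\mathbb P(\xi\le x\mid t,\Omega')$ is even and log-concave, and so is nonincreasing in $|t|$.

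It follows that $\mathbb E[R_{jj}^{1/s}\mid t,\gamma]$ is nondecreasing in $|t|$ and nonincreasing in $\gamma$. The function $F_j^{1/s}$ has the opposite monotonicities. Applying Chebyshev's association inequality in each of these two independent variables, and then Jensen's inequality, gives
$$\mathbb E(R_{jj}F_j)^{1/s}\le\mathbb ER_{jj}^{1/s}\cdot\mathbb EF_j^{1/s}\le\kappa M_j^{1/s}.$$
Taking expectations in (5) proves (6). ∎

*Proof of Theorem 1.* For $a,b\ge0$, let $D=(aM+bI)^{1/2}$. Since $DA-DE$ has rank at most $r$, the Eckart–Young theorem gives
$$a\delta+b\Phi=\|DE\|_F^2\ge\tau_{r+1}^2(DA)=\min_{|J|=m-r}\sum_{j\in J}(aM_j+b)\lambda_j. \tag{7}$$
Both $\delta$ and $\Phi$ are positive. Let $a_0x+b_0$ be the tangent to $x^{1/s}$ at $x=\delta/\Phi$, and put $\Gamma=\delta^{1/s}\Phi^{1-1/s}$. Then
$$x^{1/s}\le a_0x+b_0,\qquad a_0\delta=\Gamma/s,\qquad b_0\Phi=(1-1/s)\Gamma. \tag{8}$$
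Take $a=1+\kappa a_0$ and $b=\kappa b_0$, and let $J$ attain the minimum in (7). By (6)–(8),
$$c\le\sum_{j\in J}(M_j+\kappa M_j^{1/s})\lambda_j\le\sum_{j\in J}(aM_j+b)\lambda_j\le\delta+\kappa\Gamma. \qquad∎$$

To find the leading constant for tensors, we need a smaller coefficient of $\Gamma$.

**Theorem 2.** *Let $q\ge1$, $r\ge4$ and $\kappa'>(r-3)^{1/s}$. There is a constant $C=C(r,q,\kappa')$ such that, in the setting of Theorem 1,*
$$\sigma_1^2(A)\ge3\Phi\quad\Longrightarrow\quad c\le C\delta+\kappa'\delta^{1/s}\Phi^{1-1/s}.$$

The proof is given in the Appendix.

## 4 Worst-case error of sub-Sketch-STHOSVD

### 4.1 Upper bounds

**Theorem 3.** *Let $q\ge1$ and $2r+2\le l\le\infty$. Then*
$$\rho\le(1+\sqrt f)^2\left[\frac1{1-f}+\Big(\frac{16r}{1-f}\Big)^{1/s}N^{1-1/s}\right]. \tag{9}$$
*If $r\ge4$, then also*
$$\limsup_{N\to\infty}\frac{\rho}{N^{1-1/s}}\le\frac{(1+\sqrt f)^2}{(1-f)^{1/s}}\Big(\frac{r-3}s\Big)^{1/s}. \tag{10}$$

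*Proof.* Let $R_n,O_n,K_n$ be the matrices of Lemma 1 at step $n$, and let $\mathcal F_n$ be generated by the first $n$ steps. Put $\hat{\mathcal X}^{(0)}=\mathcal X$ and $\hat{\mathcal X}^{(n)}=\hat{\mathcal X}^{(n-1)}\times_nO_n$, so that $\hat{\mathcal X}^{(N)}=\hat{\mathcal X}$.

Let $A_n$ be the mode-$n$ unfolding of $\hat{\mathcal X}^{(n-1)}$. The earlier factors have orthonormal columns, so $A_nA_n^\top$ equals the matrix $AA^\top$ used at step $n$. Set
$$c_n=\mathbb E\big[\|R_nA_n\|_F^2\mid\mathcal F_{n-1}\big].$$

*Step 1: splitting the error.* We have
$$\mathcal X-\hat{\mathcal X}=\sum_n\hat{\mathcal X}^{(n-1)}\times_nR_n-\sum_n\hat{\mathcal X}^{(n-1)}\times_nK_n .$$
The terms of the first sum are mutually orthogonal, because all terms after the $n$th have their mode-$n$ fibers in $\operatorname{range}(Q_n)$. By Lemma 1, the terms of the second sum are martingale differences with mean squared norms at most $f\,\mathbb Ec_n$. Minkowski's inequality gives
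$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F^2\le(1+\sqrt f)^2\sum_n\mathbb Ec_n. \tag{11}$$

*Step 2: a potential.* Let $\Pi_n$ be a rank-$r$ orthogonal projector whose range contains the mode-$n$ fibers of $\hat{\mathcal X}_{\rm opt}$. Define
$$\mathcal E_n=\hat{\mathcal X}^{(n-1)}-\hat{\mathcal X}^{(n-1)}\times_n\Pi_n\cdots\times_N\Pi_N,\qquad\Phi_n=\|\mathcal E_n\|_F^2 .$$
Then $\Phi_1=\|\mathcal X-\hat{\mathcal X}_{\rm opt}\|_F^2$ and $\Phi_{N+1}=0$. The mode-$n$ unfolding $E_n$ of $\mathcal E_n$ satisfies $\operatorname{rank}(A_n-E_n)\le r$.

The map $\mathcal Y\mapsto\mathcal Y-\mathcal Y\times_{n+1}\Pi_{n+1}\cdots\times_N\Pi_N$ is an orthogonal projection. It annihilates $(\hat{\mathcal X}^{(n-1)}-\mathcal E_n)\times_nO_n$, so it sends $\mathcal E_n\times_nO_n$ to $\mathcal E_{n+1}$. Thus $\Phi_{n+1}\le\|O_nE_n\|_F^2$. By (2),
$$\mathbb E[\Phi_{n+1}\mid\mathcal F_{n-1}]\le\Phi_n-(1-f)\delta_n,\qquad\delta_n=\mathbb E\big[\|R_nE_n\|_F^2\mid\mathcal F_{n-1}\big]. \tag{12}$$
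Since $f<1$, the numbers $\phi_n=\mathbb E\Phi_n$ are nonincreasing. By (12) and Hölder's inequality,
$$\sum_n\mathbb E\delta_n\le\frac{\Phi_1}{1-f},\qquad\sum_n\mathbb E\big[\delta_n^{1/s}\Phi_n^{1-1/s}\big]\le\frac{\Xi}{(1-f)^{1/s}}, \tag{13}$$
where $\Xi=\sum_n(\phi_n-\phi_{n+1})^{1/s}\phi_n^{1-1/s}$.

Using $\phi_n\le\Phi_1$ and Hölder's inequality gives $\Xi\le N^{1-1/s}\Phi_1$. Apply Theorem 1 conditionally at each step. Then (1), (11) and (13) give (9).

*Step 3: the leading constant.* We have
$$\phi_n^{1-1/s}\le(\phi_n-\phi_{n+1})^{1-1/s}+\phi_{n+1}^{1-1/s},\qquad s(\phi_n-\phi_{n+1})\phi_{n+1}^{s-1}\le\phi_n^s-\phi_{n+1}^s .$$
Consequently,
$$\Xi\le\Phi_1+\sum_n\Big(\frac{\phi_n^s-\phi_{n+1}^s}s\Big)^{1/s}\le\big(1+s^{-1/s}N^{1-1/s}\big)\Phi_1. \tag{14}$$

Let $\nu$ be the first $n$ with $\sigma_1^2(A_n)<3\Phi_n$, or $N+1$ if there is none. Theorem 2 applies to all steps before $\nu$. If $\nu\le N$, then
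$$\|\hat{\mathcal X}^{(\nu-1)}\|_F^2\le r\sigma_1^2(A_\nu)+\tau_{r+1}^2(A_\nu)\le(3r+1)\Phi_\nu .$$
By (2),
$$(1-f)c_n\le\|\hat{\mathcal X}^{(n-1)}\|_F^2-\mathbb E\big[\|\hat{\mathcal X}^{(n)}\|_F^2\mid\mathcal F_{n-1}\big].$$
Multiply by the indicator of $\{\nu\le n\}\in\mathcal F_{n-1}$, take expectations and sum. This gives
$$(1-f)\,\mathbb E\sum_{n\ge\nu}c_n\le(3r+1)\,\mathbb E\Phi_\nu\le(3r+1)\Phi_1,$$
where the last inequality is optional stopping in (12). Together with Theorem 2, (13) and (14), we obtain
$$\sum_n\mathbb Ec_n\le\left[\frac{C+3r+1}{1-f}+\frac{\kappa'\,(1+s^{-1/s}N^{1-1/s})}{(1-f)^{1/s}}\right]\Phi_1 .$$
Insert this in (11), let $N\to\infty$, and then let $\kappa'\downarrow(r-3)^{1/s}$. ∎

### 4.2 Lower bounds

**Theorem 4.** *Let $q\ge1$, $r\ge4$, $N\ge3$ and $r+2\le l\le\infty$. Then*
$$\rho\ge\tfrac1{12}\,r^{1/s}N^{1-1/s},\qquad\liminf_{N\to\infty}\frac\rho{N^{1-1/s}}\ge\Big(\frac{r-3}s\Big)^{1/s}.$$

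*Proof.* Take all $I_n=r+1$. Every update is then exact, and the squared error is $\sum_n\|R_nA_n\|_F^2$. For finite $l$, padding with zeros to $I_n=l$ changes nothing.

*Step 1: the tensor.* Choose $k\ge1$ with
$$r^{N-k}\ge k(r-1)+2. \tag{15}$$
For $L,w>0$, define
$$\mathcal X=\sqrt L\,e_r^{\circ k}\circ\mathcal B_0+e_{r+1}^{\circ k}\circ\mathcal B_*+\sqrt w\sum_{n=1}^k\sum_{i=1}^{r-1}e_r^{\circ(n-1)}\circ e_i\circ e_r^{\circ(k-n)}\circ\mathcal B_{n,i}.$$
The $\mathcal B$'s are distinct standard basis tensors of order $N-k$ with all indices at most $r$. They exist by (15). Removing the second term leaves a tensor supported on $\{1,\dots,r\}^N$, and $X_{(1)}$ has rank $r+1$. Thus the optimal squared error lies in $(0,1]$.

*Step 2: reduction to a scalar process.* The first $k$ steps do not touch the orthonormal tensors $\mathcal B$. Hence $A_nA_n^\top$ is diagonal for $n\le k$. Call its entries $\mu_1,\dots,\mu_{r+1}$.

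By (4), we may take $R_n=v_nv_n^\top$, where $v_n$ is the normalization of $(\mu_i^{-s/2}z_{n,i})_i$. Here $z_1,\dots,z_k$ are independent standard normal vectors, and we use the same ones for every $L$. With $\pi_n=\prod_{j<n}(1-v_{j,r}^2)$,
$$\mu_i=w\pi_n\ \ (i<r),\qquad\mu_r\ge L\pi_n,\qquad\mu_{r+1}=\prod_{j<n}(1-v_{j,r+1}^2).$$

The variables $V_n=z_{n,r+1}^2/\sum_{i<r}z_{n,i}^2$ are independent and identically distributed, with mean $1/(r-3)$. Define
$$y_0=1,\qquad\theta_n=\frac{w^sV_n}{y_{n-1}^s+w^sV_n},\qquad y_n=(1-\theta_n)y_{n-1}.$$
Let $L\to\infty$. Induction on $n$ shows that, almost surely, $\pi_n\to1$, $\mu_{r+1}\to y_{n-1}$, $v_{n,r}\to0$ and $v_{n,r+1}^2\to\theta_n$.

The loss at step $n$ is at least $\sum_{i<r}\mu_iv_{n,i}^2$, which tends to $w(1-\theta_n)$. By Fatou's lemma,
$$\rho\ge w\sum_{n=1}^k\mathbb E(1-\theta_n). \tag{16}$$
Also $y_{n-1}^s-y_n^s\le s\theta_ny_{n-1}^s\le sw^sV_n$, so
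$$y_n^s\ge1-sw^s(V_1+\dots+V_n). \tag{17}$$

*Step 3: the uniform bound.* Take $k=\lfloor N/2\rfloor$. It satisfies (15) because $N-k\ge\max(k,2)$. Take
$$w^s=\frac{2(r-3)}{s(s+1)(k+1)}.$$
Since $1-\theta_n\ge y_n\ge y_n^s$, inequalities (16) and (17) give
$$\rho\ge wk\Big(1-\frac{sw^s(k+1)}{2(r-3)}\Big)=\frac s{s+1}\,wk.$$
We have $r-3\ge r/4$, $k+1\le N$ and $2s(s+1)\le3^s$. Hence $w\ge\frac13(r/N)^{1/s}$. The first claim follows from $k\ge N/3$ and $s/(s+1)\ge3/4$.

*Step 4: the limit.* For large $N$, take $k=N-\lceil\log_rN\rceil-1$, which satisfies (15). Fix $\varepsilon\in(0,1)$ and take $w^s=(1-\varepsilon)(r-3)/(sk)$.

By (17) and the law of large numbers, $y_k^s\ge\varepsilon/2$ with probability tending to one. On this event,
$$\sum_n\theta_n\le-\log y_k\le\log(2/\varepsilon).$$
Thus (16) gives $\rho\ge(1-o(1))wk$. Letting $\varepsilon\downarrow0$ proves the second claim. ∎

This tensor shows why randomness helps. For $w<1<L$, exact STHOSVD keeps the misleading second term intact and loses $w$ in each of the first $k$ modes. Its worst-case ratio is therefore at least $k$. The random rule removes a little of that term at every step, so the term cannot mislead it indefinitely.

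Combining the two bounds gives the main result.

**Theorem 5.** *Let $q\ge1$ and $r\ge4$. For $N\ge3$ and $3r+1\le l\le\infty$,*
$$\tfrac1{12}\,N(r/N)^{1/(2q+1)}\le\rho(N,r,q,l)\le12\,N(r/N)^{1/(2q+1)}.$$
*With exact updates,*
$$\lim_{N\to\infty}\frac{\rho(N,r,q,\infty)}{N^{2q/(2q+1)}}=\Big(\frac{r-3}{2q+1}\Big)^{1/(2q+1)}.$$

*Proof.* Here $f\le1/2$ and $\Theta:=r^{1/s}N^{1-1/s}\ge3$. By (9),
$$\rho\le(1+2^{-1/2})^2\big(\tfrac23+32^{1/3}\big)\Theta<12\,\Theta.$$
The remaining claims follow from (10) and Theorem 4. ∎

### 4.3 The conditions on the parameters

The upper bounds fail if the second sketch is too small or if power iteration is omitted.

**Theorem 6.** *Let $r\ge2$, $N\ge3$ and $l\ge r+2$. If $q\ge1$, then $\rho\ge f^{N-2}$. If $q=0$, then $\rho=\infty$.*

*Proof.* Let $k=N-2$, and let the first $k$ modes have size $d$. With distinct basis tensors $\mathcal B$ as above, take
$$\mathcal X=\sqrt L\sum_{i=1}^re_i^{\circ k}\circ\mathcal B_i+e_{r+1}^{\circ k}\circ\mathcal B_* .$$
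The optimal squared error lies in $(0,1]$. The first $k$ Gram matrices are diagonal, and the last two steps lose nothing.

Suppose $q\ge1$. We may assume $l<\infty$, and we take $d>l$. Couple the $z_n$ and $\Psi_n$ over all $L$. By induction, as $L\to\infty$, each $O_n$ tends almost surely to
$$O_n^\infty=Q(\Psi_nQ)^\dagger\Psi_n,\qquad Q=[e_1,\dots,e_r].$$
The squared error along $\mathcal B_*$ tends to $1+\prod_{n\le k}\|O_n^\infty e_{r+1}\|^2$. Lemma 1, independence and Fatou's lemma give $\rho\ge\big(\frac{d-l}{d-r}f\big)^k$. Now let $d\to\infty$.

Suppose $q=0$, and take $d=r+1$. By (4), the first step loses
$$\frac{\|z\|^2}{z_{r+1}^2+L^{-1}\sum_{i\le r}z_i^2},$$
where $z$ is standard normal. This increases to $\|z\|^2/z_{r+1}^2$, which has infinite mean. ∎

By Theorems 5 and 6, if $r\ge4$, $l\ge3r+1$ and $N/r$ exceeds an absolute constant, then $q=1$ has a strictly smaller worst-case ratio than every other $q\ge0$ and than exact STHOSVD. In contrast, the experimental setting $l=r+2$ of [1] has $\rho\ge r^{N-2}$.

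The final bounds in Theorems 4 and 5 of [1] would give a finite ratio for $q=0$ and $\rho\le2N(1+f)$ for $q\ge1$. The results above show that these bounds cannot hold as stated. Their proofs replace a tail energy at rank $\varrho<r-1$ by the smaller one at rank $r$, and treat the core update as an orthogonal projection.

## 5 Extension to tensor trains

The tensor train sweep starts with $A_1=X_{(1)}$. For $n=1,\dots,N-1$, it applies Steps 1–4 to $A_n$ and reshapes the result into a matrix $A_{n+1}$ with $rI_{n+1}$ rows. The size $l$ is capped at the number of rows of $A_n$.

This is TT-subSKETCH [13] with an orthonormalized second sketch. Indeed, keeping the first $r$ columns of an unpivoted QR iteration, as done there, amounts to using $r$ test vectors. Let $\rho_{\rm TT}$ be the worst-case ratio against the best tensor train with ranks at most $r$.

**Theorem 7.** *Theorem 3 holds for $\rho_{\rm TT}$. For $l=\infty$, so do Theorems 4 and 5.*

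*Proof.* Unfold a best approximation with its first $n$ modes as rows. Let $\mathcal V_n$ be the row space and $\Pi_n$ the orthogonal projector onto it. Then $\dim\mathcal V_n\le r$ and $\mathcal V_n\subseteq\mathbb R^{I_{n+1}}\otimes\mathcal V_{n+1}$.

Put $E_n=A_n(I-\Pi_n)$, $\Phi_n=\|E_n\|_F^2$ and $\Phi_N=0$. Then $\operatorname{rank}(A_n-E_n)\le r$, and $\Phi_1$ is at most the optimal squared error. The inclusion of row spaces gives $\Phi_{n+1}\le\|O_nE_n\|_F^2$, so (12) holds.

The $n$th error increment is the image of $(R_n-K_n)A_n$ under an isometry determined by the earlier steps. All later increments lie in the image of the matrices with columns in $\operatorname{range}(Q_n)$. Hence (11) holds. Finally, $\|A_{n+1}\|_F=\|O_nA_n\|_F$. These are the only properties used in the proof of Theorem 3, which now runs for $N-1$ steps.

For the lower bounds, let $k=N-1$. In $\mathbb R^{r+1}\otimes\mathbb R^{r+1}$, put
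$$\psi=e_r\otimes e_r+\sqrt{w/L}\,\sum_{i<r}e_i\otimes e_i,\qquad\psi_*=e_{r+1}\otimes e_{r+1}.$$
Take $\mathcal X=\sqrt L\,\psi^{\otimes k}+\psi_*^{\otimes k}$. Group its $2k$ factors into $N$ modes so that the $n$th cut splits the $n$th pair. The first term has all ranks equal to $r$, so the optimal squared error lies in $(0,1]$.

Before step $n$, the current approximation has the form
$$\sqrt L\,a\otimes\psi^{\otimes(k-n+1)}+b\otimes\psi_*^{\otimes(k-n+1)},$$
with $a=b=1$ initially. Put $\pi_n=\|a\|^2\|\psi\|^{2(k-n)}$. The squared singular values at the $n$th cut are $w\pi_n$ with multiplicity $r-1$, followed by $L\pi_n$ and $\|b\|^2$.

Let $v_n$ be the discarded direction in the corresponding singular basis. The step multiplies $\|b\|^2$ by $1-v_{n,r+1}^2$, and $\|a\|^2$ by $1-v_{n,r}^2+O(1/L)$. As $L\to\infty$, we obtain the same scalar process as in Theorem 4. Steps 3 and 4 of that proof apply with $k=N-1$. ∎

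## 6 Conclusion

With a sufficiently large second sketch, sub-Sketch-STHOSVD has worst-case ratio of order $N(r/N)^{1/(2q+1)}$. When $r\gg N$, as for images and videos, this decreases towards $N$ as $q$ grows. When $N\gg r$, as for long tensor trains, it increases towards $N$, and one power iteration is best.

These results concern worst-case inputs and make no claim about typical data. We have not determined the sharp order for $r\le3$ or for $l=2r+1$, nor the leading constant for finite $l$.

## Appendix

We prove Theorem 2. As in Section 3, assume $AA^\top=\Lambda$; this reduction preserves the hypothesis $\lambda_1\ge3\Phi$. Put $\tau=\sum_{i>r}\lambda_i$. Constants below depend only on $r$, $q$ and the stated tolerance.

Apply (5) with $S=\{1,\dots,r\}$. It gives
$$\tau\le\|RA\|_F^2\le\sum_{j>r}\lambda_j(1+F_j^{1/s}).$$
Since $4/(3s)<1/2$, the variable $F_j^{1/s}$ has a finite $4/3$ moment. By the inequalities of Minkowski and Hölder, there is $C_0$ such that, for every event $\mathcal A$,
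$$\tau\le c\le(1+\kappa)\tau,\qquad\mathbb E\big[\|RA\|_F^2\mathbf 1_{\mathcal A}\big]\le C_0\,c\,\mathbb P(\mathcal A)^{1/4}. \tag{18}$$
For $j>r$ we have $\Sigma_j\succeq\lambda_r^s\,\Omega_S^\top\Omega_S$. Formula (3) and the inequality $y/(1+y)\le y^{1/s}$ give
$$1-M_j\le\kappa\lambda_j/\lambda_r\qquad(j>r). \tag{19}$$

In the next two lemmas, $S$ is any $r$-element set with $1\in S$, and $J$ is its complement. Put
$$x=\sum_{i\in S}M_i=\sum_{j\in J}(1-M_j),\qquad\Delta=\sum_{j\in J}M_j\lambda_j .$$

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1/2]$ such that, if $j\in J$ and $M_j\le\eta$, then*
$$\sum_{i\in S}M_i\lambda_i\le\big((1+\varepsilon)(r-3)M_j\big)^{1/s}\lambda_j\,x^{1-1/s}+2M_j\lambda_j+\varepsilon c .$$

*Proof.* Use representation (4), and let $z_i^\top$ be the rows of $Z$. Then
$$\lambda_i^sR_{ii}=z_i^\top T^{-1}z_i,\qquad T=\sum_i\lambda_i^{-s}z_iz_i^\top .$$
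Let $T_0$ be the same sum without the indices $1$ and $j$. It is almost surely invertible. Put $\zeta_i=z_i^\top T_0^{-1}z_i$. Since $\lambda_1\ge\lambda_j$,
$$T_0\preceq T\preceq\big(1+(\zeta_1+\zeta_j)/\lambda_j^s\big)T_0 .$$
Therefore
$$\lambda_i^sR_{ii}\le\zeta_i\ \text{ for all }i,\qquad R_{jj}\ge\frac{\zeta_j}{\lambda_j^s+\zeta_1+\zeta_j}. \tag{20}$$

Let $Z_0$ and $\Lambda_0$ omit the indices $1$ and $j$, and take the polar decomposition $Z_0=UW^{1/2}$. The matrix $W$ is Wishart of dimension $m-r$ with $m-2$ degrees of freedom, and it is independent of $U$. For every fixed unit vector $v$, we have $1/(v^\top W^{-1}v)\sim\chi_{r-1}^2$; see [19, Chapter 3].

Put $H=(U^\top\Lambda_0^{-s}U)^{-1}$. Then $T_0^{-1}=W^{-1/2}HW^{-1/2}$, and $\sum_{i\ne1,j}\zeta_i=\operatorname{tr}H$. For $i\in\{1,j\}$, let $\alpha_i=\zeta_i/\operatorname{tr}H$.

Condition on $U$ and diagonalize $H$. Then $\alpha_i$ is a convex combination of variables $(v^\top W^{-1/2}z_i)^2$, each with the law of $V=\chi_1^2/\chi_{r-1}^2$. Since $r\ge4$,
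$$\mathbb E[\alpha_i\mid U]=\frac1{r-3},\qquad\mathbb E\big[(\alpha_1+\alpha_j)^{4/3}\mid U\big]\le2^{4/3}\,\mathbb EV^{4/3}<\infty. \tag{21}$$

Let $h=\operatorname{tr}H/\lambda_j^s$ and $\bar h=\min(h,h_0)$, where $h_0>0$ is a constant. Both are functions of $U$. By (20) and $1/(1+y)\ge1-y^{1/3}$,
$$R_{jj}\ge\frac{\bar h\,\alpha_j}{1+h_0(\alpha_1+\alpha_j)}\ge\bar h\big(\alpha_j-h_0^{1/3}(\alpha_1+\alpha_j)^{4/3}\big).$$
By (21), a sufficiently small $h_0=h_0(r,\varepsilon)$ gives
$$\mathbb E\bar h\le(1+\varepsilon)(r-3)M_j. \tag{22}$$

We now bound the expectation of $\sum_{i\in S}R_{ii}\lambda_i$ in three parts.

First, on the event $\{h\le h_0\}$, Hölder's inequality and (20) give
$$\sum_{i\in S\setminus\{1\}}R_{ii}\lambda_i\le\lambda_j\bar h^{1/s}\Big(\sum_{i\in S}R_{ii}\Big)^{1-1/s}.$$
The expectation of the right side is at most $\lambda_j(\mathbb E\bar h)^{1/s}x^{1-1/s}$. By (22), this gives the first term of the claim.

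Second, (20)–(22) give
$$\mathbb E\big[R_{11}\lambda_1\mathbf 1_{h\le h_0}\big]\le\frac{\lambda_1^{1-s}\lambda_j^s\,\mathbb E\bar h}{r-3}\le2M_j\lambda_j .$$

Third, (22) gives $\mathbb P(h>h_0)\le2(r-3)\eta/h_0$. By (18), this event contributes at most $\varepsilon c$ once $\eta$ is small enough. ∎

**Lemma 4.** *For every $\kappa'>(r-3)^{1/s}$ there is $C_1$ such that*
$$c\le C_1\Delta+\kappa'\sum_{j\in J}M_j^{1/s}\lambda_j .$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $\frac{1+\varepsilon}{1-\varepsilon}(r-3)^{1/s}\le\kappa'$, and take $\eta$ from Lemma 3. Put
$$J_1=\{j\in J:M_j\le\eta\},\qquad J_2=J\setminus J_1,\qquad\tau_2=\sum_{j\in J_2}\lambda_j,\qquad\beta=\frac\varepsilon{6r(1+\kappa)} .$$
Then $\tau_2\le\Delta/\eta$. Also $|J_1|\le2r$, because $\sum_i(1-M_i)=r$ and $\eta\le1/2$.

If $J_1$ is empty, (6) gives $c\le(1+\kappa/\eta)\Delta$. If $\tau_2\ge\beta\tau$, (18) gives $c\le(1+\kappa)\Delta/(\beta\eta)$. The claim holds in both cases.

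Now suppose that $J_1$ is nonempty and $\tau_2<\beta\tau$. Since $|S\cup J_1|\le3r$, we have $\tau\le3r\lambda_r+\tau_2$, and so $\tau\le6r\lambda_r$. Hence $\tau_2<\varepsilon\lambda_r/(1+\kappa)$.

In particular, every index in $J_2$ exceeds $r$. By (19),
$$x\le|J_1|+\varepsilon\le(1+\varepsilon)|J_1|.$$
Average Lemma 3 over $j\in J_1$ and add $\Delta$. This gives
$$c\le3\Delta+(1+\varepsilon)(r-3)^{1/s}\sum_{j\in J_1}M_j^{1/s}\lambda_j+\varepsilon c ,$$
and rearranging proves the claim. ∎

*Proof of Theorem 2.* Use (7) and (8) with $a=C_1+\kappa'a_0$ and $b=\kappa'b_0$. Let $J$ attain the minimum in (7).

If $1\notin J$, Lemma 4 gives $c\le a\delta+b\Phi=C_1\delta+\kappa'\Gamma$.

If $1\in J$, then $s\ge3$ and $\lambda_1\ge3\Phi$ give
$$2\kappa'\Gamma\le3b\Phi\le b\lambda_1\le a\delta+b\Phi=C_1\delta+\kappa'\Gamma .$$
Thus $\Gamma\le C_1\delta/\kappa'$, and Theorem 1 gives $c\le(1+\kappa C_1/\kappa')\delta$. Both cases yield the required bound. ∎
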